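\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{An Asymptotic Formula for the Zero-Error Capacity of\\
Almost All Finite-State Additive Noise Channels\\ over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $q$-ary channel whose additive noise is generated by a strongly connected finite-state machine with topological entropy $h(Z)$. Its zero-error feedback capacity is known to be zero or $\log q-h(Z)$, whereas the known lower bound without feedback is $\log q-2h(Z)$. We show that over large alphabets the factor of two can almost always be removed. If a machine has $o(\log q)$ edges and these receive independent uniform noise values, then with probability tending to one the zero-error capacity \emph{without feedback} is $C_0=\log q-h(Z)-o(1)$. The error is bounded explicitly in terms of the shortest integer relation among the noise values. The bound also holds for an ordered class of machines whose edges share values. In particular, $\log(q-1)-h(Z)\le C_0\le\log q-h(Z)$ for $\{0,1\}$-valued noise with limited runs of errors. For an arbitrary machine, the bound holds up to any prescribed extra loss once every noise symbol is replaced by sufficiently many values. Finally, we show that a finite-state code can have rate exactly $\log q-h(Z)$ only if a power of $2^{h(Z)}$ is an integer and, for memoryless noise, only if the noise set tiles the alphabet.
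\end{abstract}

\section{Introduction}

Since Shannon's paper \cite{shannon}, zero-error communication has been much better understood with feedback than without it. For a memoryless channel, the zero-error feedback capacity $C_{0f}$ is zero or is given by a linear program. A dynamic program plays the same role for finite-state channels whose state is known at both ends \cite{zhao}. By contrast, the capacity $C_0$ without feedback is unknown even for memoryless $\{0,1\}$-valued noise added modulo $7$ \cite{lovasz,itty}.

For correlated additive noise, feedback does not change the ordinary capacity, which is $\log q$ minus the entropy rate of the noise \cite{alajaji}. Saberi, Farokhi and Nair \cite{sfn} studied the zero-error counterpart for noise generated by a finite-state machine whose state is hidden from both terminals. They proved that
\begin{equation}\label{eq:known}
\log q-2h(Z)\ \le\ C_0\ \le\ C_{0f}\ \le\ \log q-h(Z),
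\end{equation}
with equality on the right whenever $C_{0f}>0$. Here $h(Z)$ is the topological entropy of the noise. The lower bound pays for the noise twice, because a codeword must avoid all differences of two noise sequences. The position of $C_0$ in this interval matters for control, since $C_0$ governs bounded state estimation without channel feedback \cite{sfn2}.

In this paper, we determine that position for almost all channels with a given machine and a large alphabet. It is the top of the interval:
\begin{equation}\label{eq:main}
C_0=\log q-h(Z)-o(1)\qquad(q\to\infty)
\end{equation}
for all but a vanishing fraction of the assignments of noise values to the edges (Theorem~\ref{thm:random}). For these channels the gain from feedback tends to zero. We also give deterministic conditions under which \eqref{eq:main} holds (Theorem~\ref{thm:det}), and these cover the noise processes of all three examples in \cite{sfn}. An approximate version holds for every machine once each noise symbol has many values with no short relations (Theorem~\ref{thm:expand}). The idea throughout is to number the noise sequences by a sum of per-letter weights, using essentially no more numbers than there are sequences. A check on the inputs then gives the decoder the number of the noise sequence, which is the information that the feedback encoder of \cite{sfn} has to observe and retransmit.

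The closest earlier work concerns memoryless noise and fixed blocklengths. Bohman \cite{bohman} and Buys, Polak and Zuiddam \cite{bpz} proved large-alphabet limit theorems, with smaller error terms than ours, for memoryless noise supported on an interval. The link between lattice tilings and codes for limited-magnitude errors is classical \cite{stein,buzaglo}. Two of our three numberings are known in other settings, as the path numbering of Ball and Larus \cite{ball} and the enumerative codes of Kautz \cite{kautz} and Cover \cite{cover}. We pass from integers to residues by a finite form of the Rokhlin lemma \cite{ow}, proved with the random-order clustering of \cite{ckr}. We are not aware of an earlier use of these tools to close the gap in \eqref{eq:known}.

We do not determine $C_0$ exactly for a fixed $q$, a problem that contains the Shannon capacity of odd cycles. Our result on exact equality (Theorem~\ref{thm:exact}) is restricted to finite-state codes.

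Section~\ref{sec:model} gives the model and the theorems. Sections~\ref{sec:lower} and~\ref{sec:exact} contain the proofs. Section~\ref{sec:ex} gives examples, two of which show why the hypotheses are needed, and Section~\ref{sec:con} concludes.

Logarithms are to base $2$. We write $\Z_q$ for the integers modulo $q$, $[K]$ for $\{1,\dots,K\}$, $x_{1:n}$ for $(x_1,\dots,x_n)$, and $\|u\|$ for the $\ell_1$ norm of an integer vector $u$.

\section{Channel Model and Main Results}\label{sec:model}

We use the channel model of \cite{sfn}, but separate the symbols that the machine produces from the values that they add to the input.

\begin{defi}[Noise machine]
A \emph{noise machine} is a finite strongly connected directed graph $\mathscr G=(\mathcal S,\mathcal E)$, with $\mathcal E\neq\emptyset$, in which every edge carries a \emph{symbol} from $\mathcal A=\{0,1,\dots,m\}$, $m\geq1$. Edges leaving the same state carry different symbols. Loops, parallel edges and unused symbols are allowed. The set of symbol sequences along paths of length $n$, from any initial state, is denoted by $\W_n$. The \emph{topological entropy} is $h(Z)=\log\lambda$, where $\lambda$ is the Perron value of the adjacency matrix.
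\end{defi}

Parallel edges are only a convenience, since taking the last edge as the state removes them without changing $\W_n$ or $\lambda$. By the Perron--Frobenius theorem \cite[Ch.~4]{lind}, the number of paths of length $n$, and hence $|\W_n|$, is at most $\beta\lambda^n$ for a constant $\beta$.

\begin{defi}[Channel and capacity]
Let $g_0,\dots,g_m$ be distinct \emph{noise values} in $\Z_q$. On input $x_{1:n}\in\Z_q^n$, the channel may produce any output
\[
y_t=x_t+g_{a_t}\pmod q,\qquad 1\le t\le n,\qquad a_{1:n}\in\W_n .
\]
A set $\mathcal F\subseteq\Z_q^n$ is a \emph{zero-error code} if no two of its words have a common output. The capacity $C_0$ is the supremum of $\frac1n\log|\mathcal F|$ over all $n$ and all such codes. The capacity $C_{0f}$ is defined in the same way for encoders that see the past outputs.
\end{defi}

Adding a constant to every noise value changes neither capacity, so we take $g_0=0$. The arithmetic of the other values enters through a single parameter.

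\begin{defi}[Relation length]
The \emph{relation length} of the noise values is
\[
\Delta=\min\Big\{\|u\| : u\in\Z^m\setminus\{0\},\ \sum_{j=1}^m u_jg_j=0 \text{ in }\Z_q\Big\}.
\]
When $\Delta\ge3$, we put
\begin{equation}\label{eq:delta}
\delta=2\log\Big(1+\frac{4m}{\Delta-2}\Big).
\end{equation}
\end{defi}

The condition $\Delta\ge3$ by itself forces $g_0,\dots,g_m$ to be distinct. Our main result is the following.

\begin{thm}\label{thm:random}
Let $m\ge3$ and $0<\varepsilon\le1$. Take any strongly connected graph with at least one and at most $m$ edges, and give its edges independent uniform noise values in $\Z_q$. With probability at least $1-(210/\varepsilon)^m/q$, the values are distinct and the resulting channel satisfies
\[
\log q-h(Z)-\varepsilon\ \le\ C_0\ \le\ C_{0f}\ \le\ \log q-h(Z).
\]
In particular, \eqref{eq:main} holds in probability for every sequence of such graphs with $o(\log q)$ edges.
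\end{thm}

Theorem~\ref{thm:random} follows from a deterministic bound, which also allows edges to share symbols in either of two ways.

\begin{defi}\label{def:classes}
A noise machine is called
\begin{itemize}
\item[(a)] \emph{edge-identifying} if each nonzero symbol appears on at most one edge, and for some $d\ge1$ all paths consisting of $d$ edges with symbol $0$ end in the same state (this is vacuous if there are no such paths);
\item[(b)] \emph{ordered} if $\mathcal A$ has a linear order such that, for every $a\in\mathcal A$ and $n\ge1$, the set $\{u\in\W_n: au\in\W_{n+1}\}$ is an interval, possibly empty, of $\W_n$ in the lexicographic order.
\end{itemize}
\end{defi}

\begin{thm}\label{thm:det}
Let the noise machine be edge-identifying or ordered. If $\Delta\ge3$, then
\begin{equation}\label{eq:det}
C_0\ \ge\ \log q-h(Z)-\delta .
\end{equation}
If $m=1$ and $g_1=1$, then for every $q\ge2$,
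\begin{equation}\label{eq:binary}
C_0\ \ge\ \log(q-1)-h(Z).
\end{equation}
\end{thm}

For other machines, \eqref{eq:det} can fail (Example~\ref{ex:machine}). It is nearly restored when each symbol stands for a large set of values. The \emph{$K$-fold expansion} of a machine replaces each symbol $a$ by $K$ symbols $(a,1),\dots,(a,K)$, and each edge with symbol $a$ by $K$ parallel edges carrying them. Edges that shared a symbol thus share a whole set of noise values. The entropy increases by $\log K$, and we rename the new symbols $0,\dots,m$.

\begin{thm}\label{thm:expand}
For every noise machine and every $\eta>0$ there is a $K_0$ with the following property. For all $K\ge K_0$, all $q$, and all noise values with $\Delta\ge3$, the channel of the $K$-fold expansion satisfies
\[
C_0\ \ge\ \log q-h(Z)-\eta-\delta .
\]
Here $h(Z)$, $\Delta$ and $\delta$ refer to the expansion.
\end{thm}

Lastly, we consider exact equality. A \emph{finite-state code} is a finite strongly connected directed graph with edges labelled by inputs, such that two distinct paths with the same length, initial state and final state never have a common output. Its rate is $\log\mu$, where $\mu$ is its Perron value. Fixing the two end states gives block codes, so $\log\mu\le C_0$. Conversely, a block code yields a finite-state code of the same rate, with one cycle per codeword through a common state.

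\begin{thm}\label{thm:exact}
Suppose that a finite-state code has rate exactly $\log q-h(Z)$. Then, for some $d\ge1$, the number $\lambda^d$ is an integer dividing $q^d$. If moreover the noise machine has one state, then $\Z_q$ is a disjoint union of translates of the set of noise values on its edges.
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item The codes use no feedback and no state information, and they correct every noise sequence from every initial state. The probability in Theorem~\ref{thm:random} refers only to the choice of the channel.
\item Random values have small $\delta$ by Lemma~\ref{lem:random} below. Hence Theorems~\ref{thm:det} and~\ref{thm:expand} also apply to almost all choices of $g_1,\dots,g_m$ as $q\to\infty$.
\item The error term cannot be dropped in general. For one state, two noise values and a prime $q\geq5$, the confusability graph is the $q$-cycle. Lov\'asz's bound \cite{lovasz} then gives $2^{C_0}\le q\cos(\pi/q)/(1+\cos(\pi/q))<q/2$.
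\end{itemize}

\section{Proof of the Zero-Error Capacity Lower Bounds}\label{sec:lower}

An \emph{additive index} for a set of words of length $n$ consists of a finite abelian group $\Gamma$ and maps $w_1,\dots,w_n$ into $\Gamma$, such that
\[
a_{1:n}\ \longmapsto\ \sum_{t=1}^n w_t(a_t)
\]
is injective on the set. Each $w_t$ is defined on the whole alphabet of position $t$. The index is \emph{perfect} if this map is a bijection from the set onto $\Gamma$. Let $N_n$ be the least $|\Gamma|$ over all additive indices for $\W_n$. We first construct small indices and then turn them into codes.

\subsection{Numbering the noise sequences}

\begin{lem}\label{lem:index}
If the machine is edge-identifying or ordered, then $N_n=O(\lambda^n)$.
\end{lem}

\begin{proof}
Suppose first that the machine is edge-identifying, and let $n>d$. The first $d$ symbols determine the state reached after them. If they are all $0$, this is the hypothesis. Otherwise a nonzero symbol identifies its edge, and the later symbols determine the later edges.

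Let $P_k(s)$ be the number of paths of length $k$ from state $s$, and let $\tau(e)$ be the terminal state of an edge $e$. Write $e'<e$ if $e'$ leaves the same state as $e$ and has a smaller symbol. For $d<t\le n$, define
\[
\omega_t(e)=\sum_{e'<e}P_{n-t}(\tau(e')).
\]
Consider a path $e_{d+1},\dots,e_n$ starting at $s$. The term $\omega_t(e_t)$ counts the lexicographically smaller paths from $s$ that first differ from it at time $t$. Therefore $\sum_{t>d}\omega_t(e_t)$ is its rank among the paths of length $n-d$ from $s$. This rank lies in $\{0,\dots,M-1\}$, where $M=\max_sP_{n-d}(s)$.

The weight $\omega_t(e)$ depends only on the symbol of $e$, because it vanishes when the symbol is $0$ and any other symbol determines $e$. Take $\Gamma=\Z_{m+1}^d\times\Z_M$. Record the first $d$ symbols in the first factor, and add the weights $\omega_t$ in the second, with unused symbols given weight zero. The sum determines the first $d$ symbols, then the state $s$, and then the rest of the path. Thus $N_n\le(m+1)^d\beta\lambda^{n}$.

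Now suppose that the machine is ordered. Let $r_n:\W_n\to\{0,\dots,|\W_n|-1\}$ be the lexicographic rank. Fix a symbol $a$. The words $au\in\W_{n+1}$ have consecutive ranks. By hypothesis their tails $u$ also have consecutive ranks, in the same order. Hence
\[
r_{n+1}(au)=c_n(a)+r_n(u)
\]
for an integer $c_n(a)$ that does not depend on $u$. By induction, $r_n$ is a sum of per-letter weights. Reducing it modulo $|\W_n|$ gives a perfect index, so $N_n=|\W_n|\le\beta\lambda^n$.
\end{proof}

The next lemma applies to any set of words. The index that we would like to use for the tail of a word depends on its first symbol, which the later weights cannot see. We therefore compute all of the tail indices at once. The first letter leaves the relevant one untouched, and stores its own value in the others.

\begin{lem}\label{lem:expand}
Let $\mathcal B$ be a finite alphabet and let $\emptyset\ne\mathcal P\subseteq\mathcal B^n$. There is a positive integer $K_*$ such that, for every positive multiple $K$ of $K_*$, the set $\mathcal P\times[K]^n$, viewed as a set of words over $\mathcal B\times[K]$, has a perfect additive index.
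\end{lem}

\begin{proof}
Call $(K_1,\dots,K_n)$ \emph{good} for $\mathcal P$ if $\mathcal P\times[K_1]\times\dots\times[K_n]$ has a perfect index, where position $t$ has alphabet $\mathcal B\times[K_t]$. Multiplying one $K_t$ by a positive integer $j$ preserves goodness. Indeed, we may identify $[jK_t]$ with $[K_t]\times\Z_j$ and record the new component in an extra factor $\Z_j$. It therefore suffices to find one good vector and to let $K_*$ be a common multiple of its entries.

We use induction on $n$. For $n=0$ the trivial group works. For $n\ge1$, put $\mathcal P_b=\{u:bu\in\mathcal P\}$ and $\mathcal B'=\{b:\mathcal P_b\neq\emptyset\}$. By induction and by taking common multiples, there is a vector $(K_2,\dots,K_n)$ that is good for every $\mathcal P_b$ with $b\in\mathcal B'$. Let $\Gamma_b$ and $w^b_2,\dots,w^b_n$ be the corresponding perfect indices. Set
\[
N=\sum_{b\in\mathcal B'}|\Gamma_b|,\qquad K_1=\prod_{b\in\mathcal B'}|\Gamma_b|,\qquad
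\Gamma=\Z_N\times\prod_{b\in\mathcal B'}\Gamma_b ,
\]
and partition $\Z_N$ into sets $I_b$ with $|I_b|=|\Gamma_b|$. For each $b\in\mathcal B'$, the set
\[
T_b=\big\{(i,(\gamma_c)_{c\in\mathcal B'})\in\Gamma:\ i\in I_b,\ \gamma_b=0\big\}
\]
has exactly $K_1$ elements. Let $k\mapsto w_1(b,k)$ be a bijection from $[K_1]$ onto $T_b$, and put $w_1(b,k)=0$ for $b\notin\mathcal B'$. For $t\ge2$, let $w_t=(0,(w_t^c)_{c\in\mathcal B'})$.

Suppose that we are given the sum of the weights of a word with first letter $(b,k)$. Its $\Z_N$ component lies in $I_b$, which reveals $b$. Its $\Gamma_b$ component receives nothing from the first letter, so it is the index of the tail and reveals the whole tail. Subtracting the weights of the tail leaves $w_1(b,k)$, which reveals $k$. The sum is therefore injective. It is bijective because
\[
|\Gamma|=K_1N=K_1\sum_{b\in\mathcal B'}|\mathcal P_b|\,K_2\cdots K_n=|\mathcal P|\,K_1\cdots K_n.\qedhere
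\]
\end{proof}

\subsection{From a numbering to a code}

The weights of an index need not extend to homomorphisms on $\Z_q$, but they do extend to homomorphisms on $\Z^m$. We therefore lift most of $\Z_q$ to $\Z^m$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors and let $\mathbf e_0=0$. A \emph{lift} is a set $\mathcal U\subseteq\Z_q$ together with a map $\sigma:\Z_q\to\Z^m$ such that
\begin{equation}\label{eq:lift}
\sigma(x+g_a)=\sigma(x)+\mathbf e_a\qquad\text{for all }x\in\mathcal U,\ a\in\mathcal A .
\end{equation}

\begin{lem}\label{lem:code}
For every lift and every $n$, there is a zero-error code of length $n$ with at least $|\mathcal U|^n/N_n$ words.
\end{lem}

\begin{proof}
Take an additive index for $\W_n$ with $|\Gamma|=N_n$. After subtracting a constant from each $w_t$, we may assume that $w_t(0)=0$. Let $\phi_t:\Z^m\to\Gamma$ be the homomorphism with $\phi_t(\mathbf e_a)=w_t(a)$, and define
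\[
H(y_{1:n})=\sum_{t=1}^n\phi_t(\sigma(y_t)).
\]
If the input $x_{1:n}$ lies in $\mathcal U^n$ and the noise word is $a_{1:n}$, then \eqref{eq:lift} shows that the output satisfies
\begin{equation}\label{eq:syndrome}
H(y_{1:n})=H(x_{1:n})+\sum_{t=1}^nw_t(a_t).
\end{equation}
Let $\mathcal F$ be a largest subset of $\mathcal U^n$ on which $H$ is constant. Then $|\mathcal F|\ge|\mathcal U|^n/N_n$. For inputs in $\mathcal F$, equation \eqref{eq:syndrome} gives the decoder the index of the noise word. The decoder recovers that word and subtracts its values from $y_{1:n}$.
\end{proof}

\begin{lem}\label{lem:lift}
If $\Delta\ge3$, there is a lift with $|\mathcal U|\ge q\,2^{-\delta}$.
\end{lem}

\begin{proof}
Let $B_r=\{u\in\Z^m:\|u\|\le r\}$ and $S_r=B_r\setminus B_{r-1}$. We first show that
\begin{equation}\label{eq:growth}
|B_r|\le(1+2m/r)\,|B_{r-1}|\qquad(r\ge1).
\end{equation}
There are $r|S_r|$ triples $(u,j,k)$ with $u\in S_r$ and $0\le k<|u_j|$. Given such a triple, reduce the magnitude of $u_j$ to $k$, without changing its direction, to obtain $u'\in B_{r-1}$. The triple can be recovered from $u'$, $j$ and the sign of $u_j$. Hence $r|S_r|\le2m|B_{r-1}|$, which is \eqref{eq:growth}.

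Put $\pi(u)=\sum_ju_jg_j\in\Z_q$ and $R=\lfloor(\Delta-1)/2\rfloor\geq1$. Since $2R<\Delta$, the map $\pi$ is injective on $B_R$. Order $\Z_q$ uniformly at random. For $y\in\Z_q$, let $c(y)$ be the first element of $y+\pi(B_R)$. Since $B_R$ is symmetric, there is a unique $\sigma(y)\in B_R$ with $y=c(y)+\pi(\sigma(y))$.

Let $\mathcal U$ consist of those $x$ for which the first element of $x+\pi(B_{R+1})$ lies in $x+\pi(B_{R-1})$. Take such an $x$, call that first element $c$, and write $x=c+\pi(u)$ with $u\in B_{R-1}$. For $y=x+g_a$ we have $y=c+\pi(u+\mathbf e_a)$ and
\[
c\in y+\pi(B_R)\subseteq x+\pi(B_{R+1}).
\]
It follows that $c(y)=c$ and $\sigma(y)=u+\mathbf e_a$. The case $a=0$ gives $\sigma(x)=u$, so \eqref{eq:lift} holds.

By \eqref{eq:growth} and $R\ge(\Delta-2)/2$, each $x$ belongs to $\mathcal U$ with probability
\[
\frac{|\pi(B_{R-1})|}{|\pi(B_{R+1})|}\ \ge\ \frac{|B_{R-1}|}{|B_{R+1}|}\ \ge\ \Big(1+\frac{2m}{R}\Big)^{-2}\ \ge\ 2^{-\delta}.
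\]
Some ordering therefore gives $|\mathcal U|\ge q\,2^{-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Lemmas~\ref{lem:code} and~\ref{lem:lift} show that, for any machine with $\Delta\geq 3$ and any $n$,
\begin{equation}\label{eq:master}
C_0\ge\log q-\delta-\frac1n\log N_n .
\end{equation}
Letting $n\to\infty$ and applying Lemma~\ref{lem:index} gives \eqref{eq:det}. If $m=1$ and $g_1=1$, we use instead the lift in which $\mathcal U=\{0,\dots,q-2\}$ and $\sigma(y)$ is the representative of $y$ in $\{0,\dots,q-1\}$. This gives \eqref{eq:binary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expand}]
Let $\W_n$ and $\lambda$ refer to the original machine, so that the expansion has entropy $\log(K\lambda)$. Fix $n$ with $\frac1n\log|\W_n|\le\log\lambda+\eta/2$, and take $K_*$ from Lemma~\ref{lem:expand} for $\mathcal P=\W_n$. Given $K$, let $K'$ be the least multiple of $K_*$ with $K'\ge K$. The noise words of the expansion form a subset of $\W_n\times[K']^n$. They therefore have an additive index of size at most $|\W_n|(K+K_*)^n$. Applying \eqref{eq:master} to the expansion yields
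\[
C_0\ge\log q-\delta-\log(K\lambda)-\frac\eta2-\log\Big(1+\frac{K_*}{K}\Big).
\]
The last logarithm is at most $\eta/2$ for all large $K$, independently of $q$ and of the noise values.
\end{proof}

\subsection{Random noise values}

\begin{lem}\label{lem:random}
Let $m\ge3$ and $0<\varepsilon\le1$, and let $g_1,\dots,g_m$ be independent and uniform in $\Z_q$. Then $\Delta\ge3$ and $\delta\le\varepsilon$ with probability at least $1-(210/\varepsilon)^m/q$.
\end{lem}

\begin{proof}
Put $D=\lfloor12m/\varepsilon+2\rfloor$. If $\Delta>D$, then $\delta\le2\log(1+\varepsilon/3)\le\varepsilon$. It remains to bound the probability that $\Delta\le D$.

Write a nonzero $u\in\Z^m$ as $ju'$, where $j$ is the greatest common divisor of its entries. Then $\sum_iu_ig_i$ is uniform on the subgroup $j\Z_q$, so it vanishes with probability at most $j/q$. If $\|u\|\le D$ and $\|u'\|=r$, then $j\le D/r$, and the sum of all such $j$ is at most $(D/r)^2$. The union bound gives
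\[
P(\Delta\le D)\le\frac{D^2}{q}\sum_{r=1}^D\frac{|S_r|}{r^2}.
\]
Since $m\ge3$ and $(r+1)(r+2)\le6r^2$, for $1\le r\le D$ we have
\[
|S_r|\le2^m\binom{r+m-1}{m-1}\le\frac{6r^2\,2^m(D+m)^{m-3}}{(m-1)!}.
\]
Finally, $m!\ge(m/e)^m$, $6m\le e^m$ and $1+D/m\le14/\varepsilon$. Therefore
\[
q\,P(\Delta\le D)\le\frac{6m\,2^m(D+m)^m}{m!}\le\Big(2e^2\Big(1+\frac Dm\Big)\Big)^m\le\Big(\frac{210}{\varepsilon}\Big)^m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Give the edges distinct symbols from $\{1,\dots,m\}$, and give any unused nonzero symbols independent uniform values as well. The machine is edge-identifying with $d=1$. The lower bound follows from Theorem~\ref{thm:det} and Lemma~\ref{lem:random}, and the upper bounds are those of \eqref{eq:known}. If $m=o(\log q)$, then $(210/\varepsilon)^m/q\to0$ for every fixed $\varepsilon$.
\end{proof}

\section{Proof of the Conditions for Exact Equality}\label{sec:exact}

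We now prove Theorem~\ref{thm:exact}. Its hypothesis says that $\lambda\mu=q$.

Both $\lambda$ and $\mu$ are spectral radii of nonnegative integer matrices. They are thus algebraic integers, and no conjugate of either one exceeds it in modulus. Let $d$ be the degree of $\mathbb Q(\lambda)=\mathbb Q(\mu)$. Every complex embedding $\iota$ of this field satisfies $|\iota(\lambda)|\,|\iota(\mu)|=q=\lambda\mu$, which forces $|\iota(\lambda)|=\lambda$ and $|\iota(\mu)|=\mu$. Taking field norms shows that $\lambda^d$ and $\mu^d$ are integers. Their product is $q^d$, and this proves the first assertion.

For the second assertion, we adapt the maximal-row argument from the theory of unambiguous automata \cite{bpr}. Let $\mathcal Z$ be the set of noise values on the edges, so that $\lambda=|\mathcal Z|$. For $y\in\Z_q$, let $M_y(u,v)$ be the number of code edges from state $u$ to state $v$ whose input $x$ satisfies $y\in x+\mathcal Z$. For an output word $\mathbf y$, let $M_{\mathbf y}$ be the corresponding product of matrices. The zero-error property says that every $M_{\mathbf y}$ has entries in $\{0,1\}$. The sum $\sum_yM_y$ is $|\mathcal Z|$ times the adjacency matrix of the code. Its positive right Perron vector $p$ therefore satisfies
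\begin{equation}\label{eq:average}
\frac1q\sum_{y\in\Z_q}M_y\,p=p .
\end{equation}

Let $\mathbf 1_u$ be the indicator row vector of the state $u$. A \emph{row} is a vector of the form $L=\mathbf 1_uM_{\mathbf y}$, which we identify with a set of states, and its \emph{weight} is $Lp$. There are finitely many rows. Call a nonzero row $L$ \emph{stable} if $LM_{\mathbf y}p=Lp$ for every word $\mathbf y$.

For each state $u$, some $\mathbf 1_uM_{\mathbf y}$ is stable. Indeed, choose $\mathbf y$ to maximize its weight, which is then positive. By \eqref{eq:average}, this weight is the average of the weights after all continuations of any given length. None of them exceeds it, so all of them equal it.

Call a stable row of least weight \emph{minimal}. If $L$ is minimal, then so is every $LM_{\mathbf y}$. Say that a state $u$ \emph{survives} $\mathbf y$ if $\mathbf 1_uM_{\mathbf y}\ne0$. We claim that for each minimal $L$ there is a word that exactly one state of $L$ survives. Take $u\in L$ and a word $\mathbf y$ for which $\mathbf 1_uM_{\mathbf y}$ is stable. Minimality gives
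\[
\mathbf 1_uM_{\mathbf y}p\ \ge\ Lp\ =\ \sum_{v\in L}\mathbf 1_vM_{\mathbf y}p ,
\]
so no other state of $L$ survives $\mathbf y$. Every extension of $\mathbf y$ has the same property, because the image of a stable row is never zero.

Fix a minimal row $L$. We next find a single word $\mathbf v$ that exactly one state of $LM_y$ survives, for every $y\in\Z_q$. Suppose that $\mathbf v$ works for some of the letters, and let $y$ be another letter. Apply the claim to $LM_yM_{\mathbf v}$ to obtain a word $\mathbf v'$. Since $LM_yM_{\mathbf v}$ has entries in $\{0,1\}$, its unique state that survives $\mathbf v'$ is reached from exactly one state of $LM_y$. Thus $\mathbf v\mathbf v'$ works for $y$ as well as for the earlier letters. After $q$ steps we have the required word.

Let $T$ be the set of all states that survive this word. For each $y$, exactly one code edge from $L$ to $T$ has an input $x$ with $y\in x+\mathcal Z$. The sets $x+\mathcal Z$ belonging to the edges from $L$ to $T$ therefore partition $\Z_q$. \qed

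\section{Examples}\label{sec:ex}

Example~\ref{ex:runs} treats the noise processes of \cite{sfn}, and Example~\ref{ex:slow} gives an ordered machine with more values. Examples~\ref{ex:values} and~\ref{ex:machine} show that the conditions on the values and on the machine cannot simply be omitted.

\begin{ex}\label{ex:runs}
Let the noise take the values $0$ and $1$, with at most $j$ consecutive errors. Any admissible word may follow $0$. The words that may follow $1$ are those that do not begin with $j$ ones, and they form an initial lexicographic interval. The machine is thus ordered, and \eqref{eq:binary} gives
\[
\log\frac{q-1}{\lambda_j}\le C_0\le C_{0f}\le\log\frac{q}{\lambda_j},
\]
where $\lambda_j$ is the positive root of $\lambda^{j+1}=\lambda^j+\dots+\lambda+1$. The case $j=1$ covers the isolated-error and Gilbert--Elliott examples of \cite{sfn}, and $j=2$ covers the remaining example. The gaps in \eqref{eq:known} are about $0.694$ and $0.879$ bits for every $q$, whereas the gap here is $\log(q/(q-1))$. Each $\lambda_j$ is an algebraic unit greater than one, so none of its positive powers is an integer. By Theorem~\ref{thm:exact}, no finite-state code reaches the upper bound.

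No inputs need to be discarded when the index takes values in $\Z_q$ itself. For $j=1$, the map $3a_1+2a_2+a_3$ numbers $\W_3$ from $0$ to $4$. Hence $3x_1+2x_2+x_3=0$ defines a zero-error code over $\Z_5$. For the Gilbert--Elliott channel of \cite{sfn}, where $q=5$, this gives $1.547<C_0<1.628$, while the lower bound in \eqref{eq:known} is about $0.933$.
\end{ex}

\begin{ex}\label{ex:slow}
Let the noise move among the levels $0,\dots,m$, changing by at most one level per step, and let level $a$ add $g_a$ to the input. The words that may follow $a$ are those whose first symbol is within distance one of $a$, so the machine is ordered. Its Perron value is $1+2\cos(\pi/(m+2))$. For fixed $m$ and any noise values with $\Delta\to\infty$,
\[
C_0=\log q-\log\Big(1+2\cos\frac{\pi}{m+2}\Big)-O(1/\Delta).
\]
\end{ex}

\begin{ex}\label{ex:values}
Short relations among the values can make the factor of two essentially correct. Let $q>k^2$, and consider memoryless noise with the $2k$ values $0,1,\dots,k-1$ and $k,2k,\dots,k^2$. The machine is both edge-identifying and ordered. However, these values have the same differences as $\{0,1,\dots,k^2\}$, so the two noise sets have the same zero-error codes. Applying \eqref{eq:known} to the larger set gives
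\[
C_0\le\log q-\log(k^2+1)<\log q-2h(Z)+2 .
\]
\end{ex}

\begin{ex}\label{ex:machine}
A large relation length does not suffice for every machine. Let $\mathcal P$ be the set of binary words of length $b$ whose weight is $0$, $1$ or $3$ modulo $7$. Take the machine that emits successive blocks from $\mathcal P$, with $g_1=1$. Then $\Delta=q$ and $h(Z)=\frac1b\log|\mathcal P|$.

Let $\mathcal P'$ be the set of binary words of length $b$ and weight at most $(b-6)/2$. Two such words have at least six common zero positions, and every residue modulo $7$ is a difference of two elements of $\{0,1,3\}$. We can therefore move both words into $\mathcal P$ by changing at most six common zeros to ones. This preserves their difference, so $\mathcal P'-\mathcal P'\subseteq\mathcal P-\mathcal P$. Every zero-error code of length $nb$ thus gives disjoint translates of $(\mathcal P')^n$. Since codes can be concatenated, it follows that
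\[
C_0\le\log q-h(Z)-\frac1b\log\frac{|\mathcal P'|}{|\mathcal P|}.
\]
As $b\to\infty$, we have $|\mathcal P'|/2^b\to1/2$ and $|\mathcal P|/2^b\to3/7$. For a fixed large $b$, the deficit is positive and independent of $q$. By Theorem~\ref{thm:expand}, it becomes arbitrarily small for the $K$-fold expansion when $K$, and then $\Delta$, are large.
\end{ex}

\section{Conclusion}\label{sec:con}

For a fixed finite-state machine and almost all noise values on its edges, the zero-error capacity without feedback is $\log q-h(Z)-o(1)$ as the alphabet grows. On these channels the noise costs its topological entropy only once, just as it costs its entropy rate once in the ordinary capacity. The codes come from additive numberings of the noise sequences, which do the work that feedback does in \cite{sfn}.

Two questions remain open. The first is which machines with shared symbols satisfy \eqref{eq:main} for almost all noise values. The second is whether the conditions of Theorem~\ref{thm:exact} are necessary for $C_0=\log q-h(Z)$ when the capacity is only approached by a sequence of codes.

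\end{document}
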